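# A Short Proof of the Bias and Variance Expansions for Kernel Regression in Permutation Fixed Design Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the additive model $Y=\sum_{j=1}^p f_j(X_j)+\varepsilon$ be observed at $n$ points, obtained by permuting $n$ equally spaced levels of each variable independently at random. Baek and Wehrly (1996) found the asymptotic bias and variance, at interior points, of the sum of the $p$ marginal Gasser-Müller estimators. We give a short self-contained proof of their theorem. The estimator is the sum of a constant, an average of two-factor interactions and a noise term, and one conditional expectation yields its exact variance. The expansions follow, with the original remainders, for centered smooth $f_j$, uncorrelated errors of equal variance, and symmetric compactly supported kernels of bounded variation. As in the original proof, the variance expansion uses cut points midway between the levels.

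**Key Words :** Additive model; Gasser-Müller estimator; Latin hypercube; Permutation fixed design.

## 1. INTRODUCTION

Suppose that $n$ responses follow the regression model

$$Y_r=m(Z_r)+\varepsilon_r,\quad r=1,2,\cdots,n,$$

where the experimenter chooses the points $Z_r\in[0,1]^p$. When $m$ is only known to have $l$ derivatives, the attainable mean squared error (MSE) is of order $n^{-2l/(2l+p)}$, which deteriorates quickly with $p$. Stone (1985) showed that the one-dimensional rate is recovered when $m$ is a sum of functions of one variable each. Hastie and Tibshirani (1990) give a general account of such models.

Baek and Wehrly (1996) obtained this rate by applying the smoother of Gasser and Müller (1979) to each variable of a randomly permuted design and adding the results. Their main theorem expands the mean and variance of the sum, and we know of no proof of it other than theirs. That proof sorts the data once for each variable and studies the $p$ smoothers separately. It needs a combinatorial count for the means, a conditional variance decomposition for each smoother, covariance bounds for sampling without replacement, and a further calculation for each pair of smoothers.

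The design is a lattice sample in the sense of Patterson (1954), the discrete form of the Latin hypercube of McKay, Beckman and Conover (1979). Stein (1987) showed that the additive part of a fixed function makes no first order contribution to the variance of its Latin hypercube average. His limit theorem does not apply directly here, because the function being averaged changes with the bandwidth. Hoeffding (1951) gave the exact variance of a sum indexed by one random permutation. For several permutations, Patterson (1954), Owen (1994), Hoshino and Takemura (2000) and He (2026) give variance formulas built on the full analysis of variance decomposition, with one component for each subset of the variables.

Our proof never separates the $p$ smoothers. Their sum is a single average of the responses times an additive weight function. A product of two additive functions contains only additive terms and two-factor interactions. The additive terms have the same average in every realization of the design, and all the interactions are handled together by one conditional expectation. What remains is a calculation at one design point, whose coordinates are independent. Thus none of the four steps above is needed, and neither is the general decomposition.

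The removal of the additive part is the idea of Patterson and Stein. Identity (5.2) below is the two-factor case of the lattice sampling variance formula, and is Hoeffding's formula when $p=2$. The kernel approximations are of the standard kind in Gasser and Müller (1979). Our contribution is the reduction of the theorem to these few steps, each of which we prove directly.

The article is arranged as follows. Section 2 describes the design and the estimator and states the results. Section 3 gives two examples, one of which exhibits a covariance term omitted in the original proof. Section 4 has some remarks, and the proofs are in the Appendix.

## 2. PERMUTATION FIXED DESIGN ADDITIVE MODELS

Let $m(x)=\sum_{j=1}^p f_j(x_j)$. The integers $p\ge1$ and $l\ge1$ are fixed, and we use the following conditions.

(*A*1) Each controlled variable has the levels $t_i=i/n$, $i=1,\cdots,n$, where $n\ge2$.

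(*A*2) The kernel $K$ is symmetric, vanishes outside $[-1,1]$, and has bounded variation.

(*A*3) $\int K(u)du=1$, and $\int u^kK(u)du=0$ for $1\le k<l$.

(*A*4) Each $f_j$ is $l$ times continuously differentiable on $[0,1]$.

(*A*5) $\int_0^1f_j(t)dt=0$ for each $j$.

These are implied by the conditions of Baek and Wehrly, who also require $K$ to be nonnegative and Lipschitz and $f_j^{(l)}$ to be Hölder continuous. A nonnegative kernel can satisfy (*A*3) only for $l\le2$.

For $j=1,\cdots,p$, let $(Z_{1j},\cdots,Z_{nj})$ be independent, uniformly distributed orderings of the $n$ levels. The permutation fixed design consists of the points $Z_r=(Z_{r1},\cdots,Z_{rp})$, and we observe $Y_r=m(Z_r)+\varepsilon_r$. Given the design, the errors are uncorrelated with mean 0 and variance $\sigma^2$. As in the original theorem, moments are taken over both the design and the errors.

Take a bandwidth $\lambda_n>0$ and a point $x$ with $x_j\in[\lambda_n,1-\lambda_n]$ for all $j$. Choose nonrandom cut points

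$$0=s_{0,j}\le t_1\le s_{1,j}\le\cdots\le t_n\le s_{n,j}=1,$$

and call $I_{ij}=[s_{i-1,j},s_{i,j}]$ the $i$th cell. Put

$$K_j(s)=\frac1{\lambda_n}K\Big(\frac{x_j-s}{\lambda_n}\Big),\qquad w_j(t_i)=n\int_{I_{ij}}K_j(s)ds .$$

The estimator of Baek and Wehrly, written without sorting the data, is

$$\hat m(x)=\sum_{j=1}^p\hat f_j(x_j),\qquad \hat f_j(x_j)=\frac1n\sum_{r=1}^n w_j(Z_{rj})Y_r. \tag{2.1}$$

We speak of *midpoint cut points* when $s_{i,j}=(t_i+t_{i+1})/2$ for $1\le i<n$. Baek and Wehrly make this choice in the course of their variance calculation. Section 3 shows that some such restriction is necessary.

**Theorem 1.** Assume (*A*1)-(*A*5), and let $n\to\infty$ and $\lambda_n\to0$. Then, uniformly over $x\in[\lambda_n,1-\lambda_n]^p$,

$$E(\hat m(x))=\sum_{j=1}^pf_j(x_j)+\frac{\lambda_n^l}{l!}\int u^lK(u)du\sum_{j=1}^pf_j^{(l)}(x_j)+o(\lambda_n^l)+O\Big(\frac1n\Big), \tag{2.2}$$

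and, with midpoint cut points,

$$\operatorname{Var}(\hat m(x))=\frac{p\sigma^2+(p-1)\sum_{j=1}^pD_j}{n\lambda_n}\int_{-1}^1K^2(u)du+O\Big(\frac1{(n\lambda_n)^2}\Big)+O\Big(\frac1n\Big), \tag{2.3}$$

where $D_j=\int_0^1f_j^2(t)dt$.

The univariate rate of convergence is a consequence. Let $B$ be the coefficient of $\lambda_n^l$ in (2.2), and $V$ the coefficient of $1/(n\lambda_n)$ in (2.3).

**Corollary 1.** Assume (*A*1)-(*A*5), use midpoint cut points, and fix $x\in(0,1)^p$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then

$$\mathrm{MSE}(\hat m(x))=\frac V{n\lambda_n}+B^2\lambda_n^{2l}+o\Big(\frac1{n\lambda_n}+\lambda_n^{2l}\Big). \tag{2.4}$$

If $V>0$ and $B\ne0$, the asymptotically optimal bandwidth is $\lambda_{n(opt)}=\{V/(2lB^2n)\}^{1/(2l+1)}$, and

$$\mathrm{MSE}(\hat m(x);\lambda_{n(opt)})\sim(2l+1)\big\{B^2(V/2l)^{2l}\big\}^{1/(2l+1)}n^{-2l/(2l+1)}. \tag{2.5}$$

We obtain Theorem 1 from exact expressions for the two moments. Write $\langle u\rangle=n^{-1}\sum_{i=1}^nu(t_i)$ for the average of a function over the levels. Since $K_j$ vanishes outside $[0,1]$, we have $\langle w_j\rangle=1$. The functions

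$$a_j=w_j-1,\qquad b_j=f_j-\langle f_j\rangle$$

therefore have average zero. The Appendix shows that, for every $n\ge2$ and any cut points,

$$E(\hat m(x))=\sum_{j=1}^p\langle w_jf_j\rangle+(p-1)\sum_{j=1}^p\langle f_j\rangle, \tag{2.6}$$

$$\operatorname{Var}(\hat m(x))=\frac{\sigma^2}n\Big(p^2+\sum_{j=1}^p\langle a_j^2\rangle\Big)+\frac1{n-1}\sum_{j\ne k}\Big(\langle a_j^2\rangle\langle b_k^2\rangle+\langle a_jb_j\rangle\langle a_kb_k\rangle\Big), \tag{2.7}$$

where $\sum_{j\ne k}$ runs over ordered pairs.

## 3. EXAMPLES

The exact expressions can be checked by hand in the smallest design. Let $n=p=2$, $f_1(t)=f_2(t)=t-1/2$, $x=(1/2,1/2)$ and $\lambda_n=1/4$, with midpoint cut points. Each $\hat f_j$ then equals the response at the point whose $j$th coordinate is $1/2$.

Up to the order of the points there are two equally likely designs. For $\{(1/2,1/2),(1,1)\}$ we get $\hat m=2\varepsilon_1$, and for $\{(1/2,1),(1,1/2)\}$ we get $\hat m=1+\varepsilon_1+\varepsilon_2$. Hence $\hat m$ has mean $1/2$ and variance $3\sigma^2+1/4$. This agrees with (2.6) and (2.7), since $\langle w_jf_j\rangle=0$, $\langle f_j\rangle=1/4$, $\langle a_j^2\rangle=1$, $\langle b_j^2\rangle=1/16$ and $\langle a_jb_j\rangle=-1/4$.

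In this example $\operatorname{Cov}(\hat f_1,\hat f_2)=\sigma^2/2+1/16$, whereas equation (5.9) of Baek and Wehrly gives $\sigma^2/2$. That equation replaces the centered responses by the errors, and so omits the covariance caused by the random design. The omitted part appears in (2.7) through the products $\langle a_jb_j\rangle\langle a_kb_k\rangle$. It is $O(1/n)$, so their theorem is unaffected.

The second example concerns the cut points. Let $n$ be even and $s_{2i-1,j}=s_{2i,j}=t_{2i}$, so that the cells have lengths $2/n$ and $0$ alternately. On a long cell, $w_j$ is twice the mean of $K_j$. The argument for (5.5) then gives twice the leading term shown there, and the leading term of (2.3) is doubled. Thus (2.3) does not hold for arbitrary cut points.

## 4. CONCLUDING REMARKS

The permutation design enters the proof through two facts. Every level is used exactly once, and knowing one design point removes just one level from each coordinate of any other point. The first fact makes the additive terms nonrandom, and the second gives the variance of the interactions.

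The derivation of (2.6) and (2.7) uses no smoothness, and no property of the nonrandom weights except $\langle w_j\rangle=1$. These two formulas therefore hold for any linear smoother that reproduces constants, such as the local linear smoother. The expansions (2.2) and (2.3), like the original ones, concern interior points only.

## 5. APPENDIX: PROOFS

**Proof of Theorem 1.**

We first prove (2.6) and (2.7). For a vector $z$ of levels, put

$$W(z)=\sum_{j=1}^pw_j(z_j),\qquad H(z)=\sum_{j\ne k}a_j(z_j)b_k(z_k),$$

and let $\bar H=n^{-1}\sum_rH(Z_r)$. By (2.1), $\hat m(x)=n^{-1}\sum_rW(Z_r)Y_r$. Multiplying out,

$$W(z)m(z)=\sum_{j=1}^pw_j(z_j)f_j(z_j)+\sum_{j\ne k}\big\{f_k(z_k)+\langle f_k\rangle a_j(z_j)\big\}+H(z).$$

Apart from $H$, each term is a function $u$ of one coordinate. Its average over the design is exactly $\langle u\rangle$, because each level occurs once. Hence

$$\hat m(x)=\sum_{j=1}^p\langle w_jf_j\rangle+(p-1)\sum_{j=1}^p\langle f_j\rangle+\bar H+\frac1n\sum_{r=1}^nW(Z_r)\varepsilon_r. \tag{5.1}$$

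The coordinates of each $Z_r$ are independent and uniform on the levels, so $E(\bar H)=0$. The last term of (5.1) has mean zero given the design, and (2.6) follows. For the same reason that term is uncorrelated with $\bar H$. Its variance is

$$\frac{\sigma^2}nE\{W(Z_1)^2\}=\frac{\sigma^2}n\Big(p^2+\sum_{j=1}^p\langle a_j^2\rangle\Big).$$

Now condition on $Z_r$. For $q\ne r$, the coordinates of $Z_q$ are independent, and each is uniform on the $n-1$ levels not used by $Z_r$. A function $u$ with $\langle u\rangle=0$ has mean $-u(t)/(n-1)$ over the levels other than $t$. Each term of $H$ is a product of two such functions of different coordinates, so $E\{H(Z_q)\mid Z_r\}=H(Z_r)/(n-1)^2$. Averaging over all $q$, including $q=r$, gives $E(\bar H\mid Z_r)=H(Z_r)/(n-1)$. Therefore

$$E(\bar H^2)=\frac1n\sum_{r=1}^nE\{H(Z_r)E(\bar H\mid Z_r)\}=\frac{E\{H(Z_1)^2\}}{n-1}. \tag{5.2}$$

In the expansion of $H(Z_1)^2$, a product in which some coordinate occurs only once has mean zero. So the term with indices $(j,k)$ contributes only when paired with $(j,k)$ or $(k,j)$, and

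$$E\{H(Z_1)^2\}=\sum_{j\ne k}\Big(\langle a_j^2\rangle\langle b_k^2\rangle+\langle a_jb_j\rangle\langle a_kb_k\rangle\Big).$$

This proves (2.7).

It remains to replace averages by integrals. All bounds below are uniform in $x$. The functions $f_j$ and $f_j^2$ are Lipschitz by (*A*4), so their Riemann sums have error $O(1/n)$. With (*A*5) this gives

$$\langle f_j\rangle=O(1/n),\qquad\langle b_j^2\rangle=D_j+O(1/n). \tag{5.3}$$

Every point of $I_{ij}$ is within $1/n$ of $t_i$, and $\int|K_j|=\int|K|$. Using the symmetry of $K$, and then Taylor's theorem with (*A*3) and the uniform continuity of $f_j^{(l)}$, we get

$$\begin{aligned}\langle w_jf_j\rangle=\sum_{i=1}^n\int_{I_{ij}}K_j(s)f_j(t_i)ds&=\int_{-1}^1K(u)f_j(x_j+\lambda_nu)du+O(1/n)\\&=f_j(x_j)+\frac{\lambda_n^l}{l!}f_j^{(l)}(x_j)\int u^lK(u)du+o(\lambda_n^l)+O(1/n).\end{aligned} \tag{5.4}$$

Substituting (5.3) and (5.4) in (2.6) proves (2.2). They also show that $\langle a_jb_j\rangle=\langle w_jf_j\rangle-\langle f_j\rangle=O(1)$.

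Finally, take midpoint cut points. By (*A*2), both $M=\sup|K_j|$ and the total variation of $K_j$ are $O(1/\lambda_n)$. For $1<i<n$ the cell $I_{ij}$ has length $1/n$, so $w_j(t_i)$ is the mean of $K_j$ over it. If $\omega_i$ is the oscillation of $K_j$ on this cell, then $|w_j(t_i)^2-K_j(s)^2|\le2M\omega_i$ for $s\in I_{ij}$. We integrate over the cell and sum over $i$, noting that $\sum_i\omega_i$ is at most the total variation. The two end cells have length at most $3/(2n)$, so they contribute $O(M^2/n)$ to each of $\langle w_j^2\rangle$ and $\int K_j^2$. Thus

$$\langle w_j^2\rangle=\int_0^1K_j^2(s)ds+O\Big(\frac1{n\lambda_n^2}\Big)=\frac1{\lambda_n}\int_{-1}^1K^2(u)du+O\Big(\frac1{n\lambda_n^2}\Big). \tag{5.5}$$

Since $\langle a_j^2\rangle=\langle w_j^2\rangle-1$ and $\langle a_jb_j\rangle=O(1)$, equations (2.7) and (5.3) give

$$\operatorname{Var}(\hat m(x))=\sum_{j=1}^p\langle w_j^2\rangle\Big\{\frac{\sigma^2+\sum_{k:k\ne j}D_k}n+O\Big(\frac1{n^2}\Big)\Big\}+O\Big(\frac1n\Big).$$

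Inserting (5.5) and using $1/(n^2\lambda_n)\le1/(n\lambda_n)^2$, we obtain (2.3). $\square$

**Proof of Corollary 1.**

By (2.2), the squared bias is $B^2\lambda_n^{2l}+o(\lambda_n^{2l})+O(1/n)$. Both $1/n$ and $1/(n\lambda_n)^2$ are $o(1/(n\lambda_n))$, so adding (2.3) gives (2.4). The sum of the two leading terms is smallest when $V/(n\lambda_n)=2lB^2\lambda_n^{2l}$, that is, at $\lambda_{n(opt)}$. There it equals $(2l+1)B^2\lambda_{n(opt)}^{2l}$, which is the right side of (2.5). $\square$
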